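# On the curvature of Ritz directions under loss of orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Felkel's method for bound constrained minimization combines Ritz vectors whose Ritz values have the same sign. If the Lanczos vectors are orthonormal, every such combination has curvature of that sign. We determine how much of this remains true after $\nu$ Lanczos steps without reorthogonalization, in Paige's model with errors of size $\epsilon$ and for a matrix of norm at most one.

If the selected Ritz values lie in $[a,b]$ and the Gram matrix of their Ritz vectors is within $\omega<1$ of the identity, the curvature leaves $[a,b]$ by at most $\omega^2(b-a)/(1-\omega^2)+O(\nu^{3/2}\epsilon/(1-\omega)^2)$. One of Felkel's own directions attains the first term.

Without any assumption on $\omega$, the Ritz vectors with negative Ritz values can be split into $p$ sets on which the quadratic form is at most $9\nu^2\epsilon^{(2p-2)/(2p-1)}$ for unit coefficient vectors. For every fixed $p$, no partition achieves a better exponent in the worst case. The examples take $O(\log(1/\epsilon))$ steps, stay away from breakdown, and perturb only the matrix-vector products.

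**Key words**

Negative curvature directions, Lanczos algorithm, Ritz vectors, loss of orthogonality, partial reorthogonalization, lower bounds

## 1 Introduction

Let $g$ be the gradient and $A$ the (reduced) Hessian of an objective function, scaled so that $\|A\|\le 1$. Let $(\theta_i,s_i)$ be the Ritz pairs after $\nu$ Lanczos steps started at $q_1=-g/\|g\|$. We study the implication

$$\theta_i\le 0\ \text{ for all } i\in\mathcal I\quad\Longrightarrow\quad v^TAv\le 0\ \text{ for all } v\in\operatorname{span}\{s_i:i\in\mathcal I\} \tag{SIGN}$$

and its counterpart with the inequalities reversed.

The leftmost Ritz vector is a standard source of negative curvature in large scale minimization (see [LRR98], [GLRT00]). Felkel [Fel98] uses all Ritz vectors. With $\mathcal N_-=\{i:\theta_i<0\}$ he searches along

$$r=-S_{\mathcal N_-}S_{\mathcal N_-}^Tg\qquad\text{and}\qquad z=s_1, \tag{1}$$

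and along a Newton-like direction built from the remaining Ritz vectors. His convergence proof uses (SIGN), which he proves for an exact decomposition [Fel98, Lemma 2.3]. He therefore considers reorthogonalization indispensable and adopts the partial reorthogonalization of Simon [Sim84b]. We ask how far the orthogonality assumption can be weakened.

Section 2 treats one index set $\mathcal I$. The closest earlier work is due to Paige and Simon. Paige [Pai76], [Pai80] analyzed individual Ritz pairs and their inner products. Simon [Sim84a] showed that under *semiorthogonality*, a loss of orthogonality of order $\sqrt\epsilon$, the tridiagonal matrix is an orthogonal projection of $A$ up to roundoff (see also [PS79], [Ste02]). His argument shows that the error in (SIGN) is of second order in the loss of orthogonality of the whole basis. Theorem 2.1 gives the exact constant for every level $\omega<1$. It involves only the selected Ritz pairs and needs no gap assumption.

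Section 3 allows a complete loss of orthogonality. For this situation, Greenbaum [Gre89] and Paige [Pai10] interpret the computed tridiagonal matrix as the exact output for a larger problem (see also [Che26], [Kny26]). Musco, Musco and Sidford [MMS18] prove stability for matrix functions that are well approximated by polynomials. These results do not give (SIGN), and it can fail by an amount independent of $\epsilon$. We show that a partition of $\mathcal N_-$ into $p$ sets, computed from the Lanczos coefficients alone, reduces the error for unit coefficient vectors to

$$9\nu^2\,\epsilon^{(2p-2)/(2p-1)}.$$

Two directions in place of $r$ give the exponent $2/3$, and three give $4/5$.

Section 4 shows that the constant of section 2 and the exponents of section 3 cannot be improved. It also shows that $z$ can have positive curvature although $\theta_1$ is negative and accurate. These are worst-case statements in Paige's error model, not statements about a particular rounding rule (for examples of that kind see [Sin26]). To our knowledge the exact constant, the partition theorem and the matching examples are new.

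**Notation**

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $e_j$ is the $j$-th coordinate vector. As in [Fel98], $B_{\mathcal I}$ consists of the columns of $B$ indexed by $\mathcal I$. The *curvature* of $v\neq0$ is $v^TAv/v^Tv$. Ritz values are numbered in ascending order. We always assume $0<\epsilon\le 1/2$.

## 2 One index set

### 2.1 The perturbed decomposition

**Definition 2.1** *Let $A$ be symmetric with $\|A\|\le1$. Let $Q=(q_1,\dots,q_\nu)$, and let $T$ be symmetric tridiagonal with off-diagonal entries $\beta_2,\dots,\beta_\nu$. A relation*

$$AQ=QT+\beta_{\nu+1}q_{\nu+1}e_\nu^T+F,\qquad F=(f_1,\dots,f_\nu), \tag{2}$$

*is an $\epsilon$-decomposition if, for all indices that occur,*

$$\|f_j\|\le\epsilon,\qquad |q_j^Tq_j-1|\le\epsilon,\qquad \beta_{j+1}|q_j^Tq_{j+1}|\le\epsilon,\qquad 0\le\beta_j\le2. \tag{3}$$

*It is pure if moreover $\|q_j\|=1$, $q_j^Tq_{j+1}=0$ and $\beta_j>0$.* ∎

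Paige [Pai76] proved that the standard Lanczos algorithm in floating point arithmetic satisfies (2) and (3), provided that $\nu\epsilon$ is small. There $\epsilon$ is the machine precision times a low-degree polynomial in the dimension. A pure decomposition is the output of the same algorithm when the $j$-th product returns $Aq_j-f_j$ and all other operations are exact.

Write $T=VDV^T$ with $V$ orthogonal and $D=\operatorname{diag}(\theta_i)$, and put

$$S=(s_1,\dots,s_\nu)=QV,\qquad \rho=\beta_{\nu+1}V^Te_\nu,\qquad \eta=S^Tq_{\nu+1}.$$

Thus $|\rho_i|$ is the usual residual estimate of the $i$-th Ritz pair. From (2) and (3) we get $\|S\|\le\sqrt{2\nu}$ and

$$AS=SD+q_{\nu+1}\rho^T+FV,\qquad \|FV\|\le\sqrt\nu\,\epsilon, \tag{4}$$

$$S^TAS=S^TSD+\eta\rho^T+E,\qquad \|E\|\le\sqrt2\,\nu\epsilon. \tag{5}$$

The next lemma is Paige's theorem [Pai80]. We include its proof to fix the constant.

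**Lemma 2.1** *Every $\epsilon$-decomposition satisfies $\big(\sum_i(\eta_i\rho_i)^2\big)^{1/2}\le7\nu\epsilon$.*

**Proof:** Write $Q^TQ=I+\Gamma+U+U^T$ with $\Gamma$ diagonal and $U$ strictly upper triangular. The matrix

$$\Delta=\beta_{\nu+1}Q^Tq_{\nu+1}e_\nu^T-(TU-UT)$$

is upper triangular. Its diagonal entries are $\beta_{j+1}q_j^Tq_{j+1}-\beta_jq_{j-1}^Tq_j$, where the second term is absent for $j=1$. The symmetry of $Q^TAQ$ gives

$$\Delta-\Delta^T=T\Gamma-\Gamma T+F^TQ-Q^TF.$$

By (3), all entries of $\Delta$ have modulus at most $7\epsilon$, so its Frobenius norm is at most $7\nu\epsilon$. The matrix $V^T(TU-UT)V$ has zero diagonal. Hence the $\eta_i\rho_i$ are the diagonal entries of $V^T\Delta V$. ∎

Theorems 2.1 and 3.1 use only (4), (5), Lemma 2.1 and the bounds on $\|A\|$ and $\|S\|$. These persist when $A,D,\rho,F,E$ all change sign, so it suffices to bound the curvature from above.

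### 2.2 Curvature analysis

**Theorem 2.1** *Consider an $\epsilon$-decomposition and an index set $\mathcal I$ with*

$$\theta_i\in[a,b]\ \text{ for } i\in\mathcal I,\qquad \|S_{\mathcal I}^TS_{\mathcal I}-I\|\le\omega<1.$$

*Then every nonzero vector in the range of $S_{\mathcal I}$ has curvature in $[a-\mu_*,\,b+\mu_*]$, where*

$$\mu_*=\frac{\omega^2}{1-\omega^2}\,(b-a)+\frac{84\,\nu^{3/2}\epsilon}{(1-\omega)^2}. \tag{6}$$

**Proof:** Restrict $D,\eta,\rho,E$ to $\mathcal I$. Put $G=S_{\mathcal I}^TS_{\mathcal I}$, $\ell=b-a$ and $\bar\epsilon=7\nu^{3/2}\epsilon$. Then $\sum_i|\eta_i\rho_i|\le\bar\epsilon$ and $\|E\|\le\bar\epsilon/4$.

Let $b+\mu$ be the largest curvature on the range of $S_{\mathcal I}$. There is a unit vector $y$ with $S_{\mathcal I}^TAS_{\mathcal I}\,y=(b+\mu)Gy$. We may assume $\mu>\bar\epsilon$, so that $\kappa=\bar\epsilon/\mu<1$. The diagonal matrix $B=(b+\mu)I-D$ has its entries in $[\mu,\mu+\ell]$. Equation (5) and its transpose give

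$$GBy-Ey=\eta\,(\rho^Ty),\qquad BGy-E^Ty=\rho\,(\eta^Ty). \tag{7}$$

Consequently

$$(GBy-Ey)^TB^{-1}(BGy-E^Ty)=(\rho^Ty)(\eta^Ty)\sum_i\frac{\eta_i\rho_i}{B_{ii}}. \tag{8}$$

Put $\phi=y^TBy\ge\mu$ and $\psi=\|By\|$. Multiplying the first equation of (7) by $y^T$ shows that

$$|(\rho^Ty)(\eta^Ty)|\le\phi+\omega\psi+\mu/4 .$$

Hence the right side of (8) is at most $\kappa(\frac54\phi+\omega\psi)$. The terms on the left that contain $E$ satisfy

$$|y^TBGB^{-1}E^Ty|\le\tfrac\kappa4(\phi+\omega\psi),\qquad |y^TE^TGy|\le\tfrac\kappa2\phi,\qquad |y^TE^TB^{-1}E^Ty|\le\tfrac\kappa{16}\phi,$$

where the first estimate uses $G=I+(G-I)$. Since $\|G^2-(1+\omega^2)I\|\le2\omega$, we obtain

$$(1+\omega^2)\phi-2\omega\psi\ \le\ y^TBG^2y\ \le\ 3\kappa(\phi+\omega\psi). \tag{9}$$

The matrix $(B-\mu I)((\mu+\ell)I-B)$ is positive semidefinite, and so

$$(2\mu+\ell)\phi\ge\psi^2+\mu(\mu+\ell)\ge2\psi\sqrt{\mu(\mu+\ell)}.$$

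With $t=\sqrt{\mu/(\mu+\ell)}\in(0,1]$ this reads $\psi\le\phi(1+t^2)/(2t)$. Inserting it in (9) and multiplying by $t/\phi$ yields

$$(t-\omega)(1-t\omega)\le3\kappa\Big(t+\omega\,\frac{1+t^2}2\Big).$$

If $t\ge\omega$, the right side is at most $6\kappa t$, and therefore $1-\omega/t\le6\kappa/(1-\omega)$. If $t<\omega$, this last inequality is trivial. Finally,

$$\mu-\frac{\omega^2}{1-\omega^2}\,\ell=\mu\,\frac{1-\omega^2/t^2}{1-\omega^2}\le\frac{2\mu(1-\omega/t)}{1-\omega^2}\le\frac{12\bar\epsilon}{(1-\omega)^2}.\qquad ∎$$

**Remark 2.1** For $\mathcal I=\mathcal N_-$ one can take $b-a=|\theta_1|$. The Ritz vectors outside $\mathcal N_-$ may even be linearly dependent. In the limit $\epsilon=0$, equation (8) says that $y^TBG^2y=0$. The rest of the proof is then the Kantorovich-type argument behind Strang's criterion for the definiteness of a symmetrized product [Str62]. ∎

**Remark 2.2** A bound of second order also holds when reorthogonalizations take place. The argument is essentially that of [Sim84a]. Let $QT$ in (2) be replaced by $Q(T+K)$ with $K$ strictly upper triangular, and let $\|K\|$ and $\|Q^TQ-I\|$ be at most $\omega\le1$. Then $\|T\|=O(1)$.

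With $U$ as in Lemma 2.1, the symmetric matrices $Q^TAQ$ and $T+TU+U^TT$ differ by $O(\epsilon+\omega^2)$ in each entry on or below the diagonal. A unit vector $w$ in the range of $V_{\mathcal N_-}$ satisfies $w^TTw\le-\|Tw\|^2/\|T\|$, and hence

$$w^TTw+2w^TTUw\le\|T\|\,\|U\|^2\le\|T\|\,\nu\omega^2.$$

Thus $(Qw)^TA(Qw)\le O(\nu(\epsilon+\omega^2))$. ∎

## 3 Several index sets

We now drop the assumption on $S_{\mathcal I}^TS_{\mathcal I}$. Ritz vectors may then be short or dependent, so we compare the quadratic form with the norm of the coefficient vector. Theorem 4.3 shows that this change is necessary.

### 3.1 Outline of the algorithm

**Algorithm 3.1 (SPLIT)**
*The input is an $\epsilon$-decomposition, a set $\mathcal I$ of indices with $\theta_i\le0$, and an integer $p\ge1$.*

**Step 1** *Set*

$$\gamma=\epsilon^{1/(2p-1)},\qquad \delta=\gamma^{2p-2}=\epsilon/\gamma. \tag{10}$$

**Step 2** *For $i\in\mathcal I$ compute $R_i=\max\{|\rho_l|:l\in\mathcal I,\ l\ge i\}$.*

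**Step 3** *Return the partition*

$$\mathcal I_k=\{i\in\mathcal I:\ \gamma^kR_i<|\rho_i|\le\gamma^{k-1}R_i\},\qquad 1\le k<p,$$

$$\mathcal I_p=\{i\in\mathcal I:\ |\rho_i|\le\gamma^{p-1}R_i\}.\qquad ∎$$

Each residual is compared with the largest residual among the selected Ritz values at least as close to zero. No operation on the Lanczos vectors is needed. Nonnegative Ritz values are treated in the same way after a change of sign.

### 3.2 Curvature analysis

**Lemma 3.1** *For $k<p$, every $v=S_{\mathcal I_k}y$ satisfies $v^TAv\le9\nu^2\delta\|y\|^2$.*

**Proof:** For $i\le j$ in $\mathcal I_k$ we have

$$|\rho_j|\le\gamma^{k-1}R_j\le\gamma^{k-1}R_i<|\rho_i|/\gamma .$$

Lemma 2.1 gives $|\eta_i\rho_j|\le7\nu\delta$. Since $\theta_j=-\min(|\theta_i|,|\theta_j|)$, equation (5) implies

$$\big|\,s_i^TAs_j+\min(|\theta_i|,|\theta_j|)\,s_i^Ts_j\,\big|\le9\nu\delta .$$

By symmetry this holds for all $i,j\in\mathcal I_k$. Moreover,

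$$\sum_{i,j}y_iy_j\min(|\theta_i|,|\theta_j|)\,s_i^Ts_j=\int_0^\infty\Big\|\sum_{i:\,|\theta_i|>t}y_is_i\Big\|^2dt\ \ge0 .$$

Hence $v^TAv\le9\nu\delta\,(\sum_i|y_i|)^2\le9\nu^2\delta\|y\|^2$. ∎

**Lemma 3.2** *Every $v=S_{\mathcal I_p}y$ satisfies $v^TAv\le8\nu^2\delta\|y\|^2$.*

**Proof:** Let $H$ be the function $\lambda\mapsto\max(\lambda-\epsilon,0)^{1/2}$ evaluated at $A$. Then $\|H\|\le1$ and

$$v^TAv\le\|Hv\|^2+\epsilon\|v\|^2 .$$

For $i\in\mathcal I_p$ there are $l\in\mathcal I$ with $l\ge i$ and a number $t$ with $|t|\le\sqrt\delta$ such that $\rho_i=t\rho_l$. By (4),

$$(A-\theta_iI)s_i=t\,(A-\theta_lI)s_l+h,\qquad\|h\|\le2\sqrt\nu\,\epsilon .$$

As $\theta_i\le\theta_l\le0$, every eigenvalue $\lambda>\epsilon$ of $A$ satisfies

$$0<\frac{\lambda-\theta_l}{\lambda-\theta_i}\le1,\qquad\frac{\sqrt{\lambda-\epsilon}}{\lambda-\theta_i}\le\frac1{2\sqrt\epsilon}.$$

Expansion in eigenvectors of $A$ gives

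$$\|Hs_i\|\le|t|\,\|s_l\|+\sqrt{\nu\epsilon}\le(1+\sqrt2)\sqrt{\nu\delta}.$$

Therefore $\|Hv\|^2\le6\nu^2\delta\|y\|^2$. Also $\epsilon\|v\|^2\le2\nu\delta\|y\|^2$. ∎

The two lemmas prove the following theorem.

**Theorem 3.1** *For every $\epsilon$-decomposition and every $p\ge1$, the sets returned by* (SPLIT) *satisfy*

$$(S_{\mathcal I_k}y)^TA\,(S_{\mathcal I_k}y)\le9\nu^2\,\epsilon^{(2p-2)/(2p-1)}\,\|y\|^2\qquad\text{for all } y \text{ and } k=1,\dots,p.\qquad ∎$$

**Remark 3.1** Take $\mathcal I=\mathcal N_-$. The directions $r_k=-S_{\mathcal I_k}S_{\mathcal I_k}^Tg$ add up to the direction $r$ of (1). They satisfy $g^Tr_k=-\|S_{\mathcal I_k}^Tg\|^2$, so

$$r_k^TAr_k\le9\nu^2\delta\,|g^Tr_k| .$$

If $r_k\ne0$, the quadratic model therefore decreases along $r_k$ at least up to the steplength $1/(9\nu^2\delta)$. For $2p-1\ge\log_2(1/\epsilon)$ we have $\delta\le2\epsilon$. ∎

## 4 Lower bounds

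In this section $c$ and $C$ are positive constants that may change from line to line. They depend neither on $\epsilon$ nor on the integer $N$ below.

### 4.1 Construction of decompositions

We add eigenvectors of $A$ to the Ritz vectors of an exact decomposition, and show that the enlarged list comes from a perturbed Lanczos run. Designing a run through an inverse eigenvalue problem goes back to Scott [Sco79]. The duplication of eigenvectors reverses the viewpoint of [Gre89].

We use the Chebyshev extreme points

$$t_l=\tfrac32-\tfrac12\cos(l\pi/N),\qquad l=0,\dots,N,$$

of $[1,2]$, and three classical facts:

- The monic Chebyshev polynomial of degree $j$ is bounded by $2\cdot4^{-j}$ on $[1,2]$.
- By discrete orthogonality, $N^{-1}\sum_lP(t_l)^2\ge16^{-j}$ for every monic $P$ of degree $j\le N$.
- The product $\prod_{k\ne l}|t_l-t_k|$ equals $2N4^{-N}$ for $0<l<N$, and $4N4^{-N}$ for $l\in\{0,N\}$.

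The construction starts from the following data.

**(D1)** A symmetric matrix $A$ with $\|A\|\le L$, and a matrix $(Z,q)$ with orthonormal columns, such that

$$AZ=Z\Theta+q\sigma^T,\qquad\Theta\text{ diagonal}. \tag{11}$$

Each column of $Z$ forms a triple with the corresponding entries of $\Theta$ and $\sigma$. There are $N+1$ *nodes* $(t_l,z_l,\sigma_l)$, with $\sigma_l\ge N^{-1/2}$. The remaining triples $(\bar t_i,\bar z_i,\bar\sigma_i)$, at most $m$ in number, are called *poles*. They satisfy $\bar t_i\in[-1,0]$, $\bar\sigma_i\ge\epsilon$, and $|\bar t_i-\bar t_j|\ge\epsilon$ for $i\ne j$.

**(D2)** A matrix $X$ of orthonormal eigenvectors of $A$ with nonpositive eigenvalues. At most one column is *single*. Each other column is *paired* with a pole of its own, whose position $\bar t_i$ is within $2\epsilon$ of the eigenvalue.

**(D3)** A number $\tau$ with $0<|\tau|\le2^{-N}$.

From these data we form a list of triples $(\theta_i,\hat s_i,\rho_i)$, $i=1,\dots,\nu$. Nodes and unpaired poles are kept. A single eigenvector $x$ with eigenvalue $\lambda$ contributes $(\lambda,x,\tau)$. A pole $(\bar t,\bar z,\bar\sigma)$ paired with $x$ is replaced by

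$$\Big(\bar t-|\tau|,\ \frac{\bar z-x}{\sqrt2},\ \frac{\bar\sigma}{\sqrt2}\Big)\qquad\text{and}\qquad\Big(\bar t,\ \frac{\bar z+x}{\sqrt2},\ \frac{\bar\sigma}{\sqrt2}\Big). \tag{12}$$

Thus $\nu\le N+2m+2$. Put $\hat S=(\hat s_1,\dots,\hat s_\nu)$ and $\chi(t)=\prod_i(t-\theta_i)$.

**Lemma 4.1** *There are constants $c,C$, depending only on $L$ and $m$, with the following property. Suppose that $N\ge C\log(1/\epsilon)$ and*

$$|\rho_i\chi'(\theta_i)|\ge4^{-N}\qquad\text{whenever }\theta_i\le0. \tag{13}$$

*Then there is a relation (2) with $\|q_j\|=1$, $q_j^Tq_{j+1}=0$, $\|F\|\le C\epsilon$ and $c\le\beta_j\le C$, which has the listed $\theta_i$ and $\rho_i$ and satisfies*

$$\|S-\hat S\|+\|q_{\nu+1}-q\|\le e^{-cN},\qquad\beta_2\cdots\beta_{\nu+1}\ge c\,4^{-N}. \tag{14}$$

*If $\hat s_i$ is the single eigenvector, then also $|\hat s_i^Tq_1-V_{1i}|\le e^{-cN}$.*

**Proof:** *a) The tridiagonal matrix.* By (13) and (D1), the $\theta_i$ are distinct and the $\rho_i$ are nonzero. The exact Lanczos process for $D=\operatorname{diag}(\theta_i)$, started at $u_0=\rho/\|\rho\|$, therefore yields an orthonormal basis $u_0,\dots,u_{\nu-1}$. Let $u_j^T$ be row $\nu-j$ of $V$, and set $T=VDV^T$ and $\beta_{\nu+1}=\|\rho\|$. Then $T$ is tridiagonal, and for $0\le j<\nu$

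$$\pi_j:=\min\{\|P(D)\rho\|:P\text{ monic of degree }j\}=\beta_{\nu+1}\beta_\nu\cdots\beta_{\nu+1-j}.$$

All assertions about the $\beta_j$ follow once we show

$$c\,4^{-j}\le\pi_j\le C\,4^{-j}. \tag{15}$$

Note that $\|\rho\|\le L+1$ because $\sigma=Z^TAq$, and that at most $2m+1$ of the $\theta_i$ are nonpositive. For the upper bound, multiply $\prod_{\theta_i\le0}(t-\theta_i)$ by a monic Chebyshev polynomial. If $j$ is too small for this, take $P=t^j$.

For $j\le N$ the lower bound follows from the nodes alone. For $j>N$, select $j+1$ of the $\theta_i$, including all $t_l$, and let $\psi$ be the monic polynomial with these zeros. Every monic $P$ of degree $j$ satisfies $\sum P(\theta_i)/\psi'(\theta_i)=1$, the sum extending over the selected points. By the Cauchy–Schwarz inequality,

$$\pi_j^{-2}\le\sum(\rho_i\psi'(\theta_i))^{-2}.$$

Since $|\psi'(t_l)|\ge2N4^{-N}$, the nodes contribute at most $16^N$. The other points contribute at most $C16^N$, by (13) and $|\psi'(\theta_i)|\ge c|\chi'(\theta_i)|$. This proves (15).

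*b) Approximate Lanczos vectors.* Put $\hat q_{\nu-j}=\hat Su_j$ and $\hat q_{\nu+1}=q$. We have $\hat S=(X,Z)W$, where the orthogonal matrix $W$ performs the rotations (12) and a permutation. Split $Wu_j=(a_j,b_j)$ accordingly. Then

$$\hat q_{\nu-i}^T\hat q_{\nu-j}=u_i^Tu_j+a_i^TX^TZb_j+a_j^TX^TZb_i,\qquad q^T\hat q_\nu=q^TXa_0. \tag{16}$$

The $(a_j,b_j)$ are the Lanczos vectors of $\tilde D=WDW^T$ for the starting vector $W\rho$. Up to terms of norm at most $|\tau|$, the matrix $\tilde D$ is block diagonal with second block $\Theta$, and $W\rho=(0,\sigma)$. The three-term recurrence and the bound $\beta_j\ge c$ give

$$\|a_j\|\le C^{j+1}|\tau|. \tag{17}$$

For large $j$ we estimate $X^TZb_j$ instead. Let $x$ be a column of $X$ with eigenvalue $\lambda\le0$. By (11), $x^Tz_l=\sigma_l\varphi(t_l)$ with $\varphi(t)=x^Tq/(\lambda-t)$. Let $P_0$ be the Taylor polynomial of $\varphi$ at $3/2$ of degree $k-1$. Summing geometric series shows that

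$$|\varphi-P_0|\le3^{-k}\ \text{ on }[1,2],\qquad|P_0|\le(5/3)^k\ \text{ on }[-1,0].$$

With the Lagrange polynomials $\ell_i$ of the points $\bar t_i$, define

$$P(t)=P_0(t)+\sum_i\Big(\frac{x^T\bar z_i}{\bar\sigma_i}-P_0(\bar t_i)\Big)\ell_i(t)\Big(\frac{t-3/2}{\bar t_i-3/2}\Big)^k .$$

This polynomial has degree less than $k+m$ and coefficients of modulus at most $\epsilon^{-C}C^k$. It satisfies $\bar\sigma_iP(\bar t_i)=x^T\bar z_i$, and $|P-\varphi|\le\epsilon^{-C}(5/9)^k$ on $[1,2]$. Consequently

$$\|P(\tilde D)W\rho-(0,Z^Tx)\|\le\epsilon^{-C}\big((5/9)^k+C^k|\tau|\big).$$

For $j\ge k+m$, the vector $(a_j,b_j)$ is orthogonal to $P(\tilde D)W\rho$. Hence

$$\|X^TZb_j\|\le\epsilon^{-C}\big((5/9)^k+C^k|\tau|\big)\qquad(j\ge k+m). \tag{18}$$

Take $k=\lfloor c_1N\rfloor$ with a sufficiently small constant $c_1$, and let $N\ge C\log(1/\epsilon)$ with $C$ sufficiently large. Then (17) for $j\le k+m$ and (18) for $j\ge k+m$ are both bounded by $e^{-cN}$. Every cross term in (16) with $|i-j|\le1$ contains one of these small factors. Thus

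$$\big|\|\hat q_j\|-1\big|\le e^{-cN},\qquad|\hat q_j^T\hat q_{j+1}|\le e^{-cN}. \tag{19}$$

For $j=\nu-1$, (18) also gives $\|X^T\hat q_1-a_{\nu-1}\|\le e^{-cN}$. The entry of $a_{\nu-1}$ that belongs to a single eigenvector $\hat s_i$ is $V_{1i}$.

*c) Exact local orthogonality.* Let $q_1=\hat q_1/\|\hat q_1\|$, and let $q_{j+1}$ be the normalized projection of $\hat q_{j+1}$ onto $q_j^\perp$. By (19) and the triangle inequality for angles,

$$\angle(q_{j+1},\hat q_{j+1})\le\angle(q_j,\hat q_j)+Ce^{-cN}.$$

Since $\nu\le N+C$, this proves (14) and the last assertion of the lemma, after decreasing $c$. By the definition of the list, $\|A\hat S-\hat SD-q\rho^T\|\le C(\epsilon+|\tau|)$. The matrix $F$ defined by (2) therefore has norm at most $C\epsilon$. ∎

We always take $N=\lceil C\log(1/\epsilon)\rceil$, with $C$ so large that $e^{-cN}\le\epsilon^2$. Dividing $A$, $T$, $\beta_{\nu+1}$ and $F$ by a large constant then gives a pure $\epsilon$-decomposition with

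$$\nu\le C\log(1/\epsilon),\qquad\beta_j\ge c\quad(2\le j\le\nu+1). \tag{20}$$

The dimension can be increased at will by adding a diagonal block to $A$.

### 4.2 One index set

**Theorem 4.1** *Fix $\omega_0\in(0,1)$ and $\iota>0$. For all sufficiently small $\epsilon$ and all $\omega\in[\epsilon,\omega_0]$, there is a pure $\epsilon$-decomposition satisfying (20) and the following, with constants depending only on $\omega_0$ and $\iota$.*

*(i) $\mathcal N_-=\{1,2\}$, $\ \theta_1\le-c$, and $-\epsilon\le\theta_2<0$.*

*(ii) $\|S_{\mathcal N_-}^TS_{\mathcal N_-}-I\|\le\omega+\epsilon$, and the Gram matrix of $q_1,\dots,q_{\nu+1}$ is within $(1+\iota)\omega$ of the identity.*

*(iii) For $g=-q_1$, the direction $r$ of (1) satisfies $\|r\|\ge c/\nu$ and*

$$\frac{r^TAr}{r^Tr}\ge\theta_2+\frac{\omega^2}{1-\omega^2}(\theta_2-\theta_1)-\epsilon .$$

**Proof:** We may assume $(1+\iota)\omega_0<1$. We use no poles and take $\sigma_l=N^{-1/2}$ for $l\ge1$. The weight $\sigma_0\ge1$ will be a constant. Let $z_0,\dots,z_N,q,\tilde q$ be an orthonormal basis, and put

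$$w=\frac\omega{\sigma_0}\,(Z\Theta^{-1}\sigma-q).$$

Then $z_0^Tw=\omega$ and $\|w\|^2\le\omega^2(1+2/\sigma_0^2)$. Choose $\sigma_0$ so large that $\|w\|\le(1+\iota/2)\omega$. Let $x=w+\zeta\tilde q$ with $\zeta=(1-\|w\|^2)^{1/2}\ge c$.

Define the symmetric matrix $A$ by (11) and by

$$q^TAq=0,\qquad q^TA\tilde q=-\frac{\sigma^TZ^Tx}\zeta,\qquad\tilde q^TA\tilde q=-\frac{(q^TA\tilde q)(q^Tx)}\zeta .$$

Then $\|A\|\le C$. Multiplying $Ax$ by $Z^T$, $q^T$ and $\tilde q^T$ shows that $Ax=0$. We take $x$ as the single eigenvector. The first two triples of the list are $(0,x,\tau)$ and $(1,z_0,\sigma_0)$.

The polynomial $\chi$ does not depend on $\tau$, so we may define $\tau$ by

$$\tau\chi'(0)=-\frac{1+\omega^2}\omega\,\sigma_0\,\chi'(1).$$

Since $|\chi'(1)|=4N4^{-N}$, $|\chi'(0)|\ge1$ and $\omega\ge\epsilon$, both (D3) and (13) hold. We apply Lemma 4.1.

The $(1,\nu)$ entry of $(tI-T)^{-1}$ is $\beta_2\cdots\beta_\nu/\chi(t)$. Comparing residues gives $V_{1i}\rho_i\chi'(\theta_i)=\beta_2\cdots\beta_{\nu+1}$. With (14) we conclude that

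$$V_{11}=-\frac\omega{1+\omega^2}V_{12},\qquad|V_{12}|\ge c/N .$$

Up to errors $O(\epsilon^2)$, Lemma 4.1 gives $s_1^Tq_1=V_{11}$, and $q_1=\sum_iV_{1i}s_i$ gives $s_2^Tq_1=\omega V_{11}+V_{12}$. Hence

$$S_{\{1,2\}}S_{\{1,2\}}^Tq_1=\frac{V_{12}}{1+\omega^2}\,(z_0-\omega x)+O(\epsilon^2). \tag{21}$$

The curvature of $z_0-\omega x$ is

$$\frac1{1-\omega^2}=\theta_2+\frac{\omega^2}{1-\omega^2}(\theta_2-\theta_1),$$

and that of (21) differs from it by $O(N\epsilon^2)$. The Gram matrices of $(x,z_0)$ and $(x,Z,q)$ differ from the identity by $\omega$ and $\|w\|$, respectively. Together with (14), this proves (ii).

Finally subtract $(1+\epsilon)I$ from $A$ and $T$, and divide by a large constant. The Ritz vectors do not change, while curvatures and Ritz values undergo the same affine map. Since $t_1-1\ge N^{-2}>\epsilon$, exactly two Ritz values become negative. This gives (i), and (iii) follows from (21). ∎

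**Remark 4.1** The factor $\omega^2/(1-\omega^2)$ in (6) is therefore optimal, even if $\omega$ measures the whole basis. A strategy that reorthogonalizes only when the loss of orthogonality exceeds $2\omega$ never acts on this example (take $\iota=1/2$). It returns a direction $r$ of curvature at least $c\omega^2-2\epsilon$.

So no threshold $\epsilon^\kappa$ with $\kappa<1/2$ keeps the error in (SIGN) at $\nu^{O(1)}\epsilon$. By Theorem 2.1 and Remark 2.2, the exponent $1/2$ of semiorthogonality does. ∎

### 4.3 Several index sets

**Theorem 4.2** *Fix $p\ge1$. For all sufficiently small $\epsilon$ there is a pure $\epsilon$-decomposition satisfying (20) with the following property. For every partition of $\mathcal N_-$ into at most $p$ sets, there are a set $\mathcal J$ of the partition and a vector $y\ne0$ such that*

$$(S_{\mathcal J}y)^TA\,(S_{\mathcal J}y)\ge c\,\epsilon^{(2p-2)/(2p-1)}\,\|y\|^2 .$$

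*The constants depend only on $p$.*

**Proof:** We construct $p+1$ Ritz vectors of which no two may share a set. Let $\gamma$ and $\delta$ be given by (10). Take $\sigma_l=N^{-1/2}$ for all nodes, and the poles

$$\bar t_i=-\epsilon\gamma^{-2i},\qquad\bar\sigma_i=\gamma^i,\qquad i=0,\dots,p-1 .$$

Thus $|\bar t_i|\le\gamma$ and $\bar\sigma_i^2|\bar t_i|=\epsilon$. In the basis $(Z,q)$ let

$$A=\begin{pmatrix}\Theta&\sigma\\ \sigma^T&0\end{pmatrix}.$$

For small $\epsilon$, (D1) holds with $L=4$.

*a) The eigenvectors.* Let $1\le i<p$. A primed sum extends over all triples $(t,z,\sigma')$ of (D1) except the $i$-th pole. Define

$$h_i(\lambda)=\lambda+{\sum}'\frac{(\sigma')^2}{t-\lambda},\qquad\lambda\in[\bar t_i,\bar t_i+2\epsilon].$$

All denominators have modulus at least $|\bar t_i|/2$. In $|\bar t_i|h_i(\lambda)$, pole $0$ contributes $1+O(\gamma^2)$, the other poles contribute $O(\gamma^2)$, and the remaining terms contribute $O(\gamma)$. By the intermediate value theorem, the equation $(\lambda-\bar t_i)h_i(\lambda)=\bar\sigma_i^2$ has a solution $\lambda_i$ with

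$$\epsilon/2\le\lambda_i-\bar t_i\le2\epsilon .$$

Substitution shows that $\lambda_i$ is an eigenvalue of $A$ with eigenvector

$$\bar z_i+\frac{\lambda_i-\bar t_i}{\bar\sigma_i}\Big(q+{\sum}'\frac{\sigma'}{\lambda_i-t}\,z\Big).$$

The second summand has norm $O(\gamma^i)$. Let $x_i$ be this eigenvector after normalization, and put $w_i=\bar z_i-x_i$. Put also $w_0=\bar z_0$. For $0\le i<p$ we then have

$$\|w_i\|\le C\gamma^i,\qquad\|Aw_i-\bar t_iw_i-\gamma^iq\|\le2\epsilon. \tag{22}$$

Moreover,

$$q^Tw_0=0,\qquad\tfrac14\epsilon\gamma^{-i}\le-q^Tw_i\le2\epsilon\gamma^{-i}\quad(1\le i<p). \tag{23}$$

Let $x_p$ be a unit eigenvector for the smallest eigenvalue $\lambda_p$ of $A$. Testing with $\bar z_0-q$ shows that $\lambda_p\le-1$. From $Z^Tx_p=(q^Tx_p)(\lambda_pI-\Theta)^{-1}\sigma$ we get $|q^Tx_p|\ge c$. Since $x_p$ is orthogonal to $x_1,\dots,x_{p-1}$, it follows that

$$|x_p^Tw_j|=|x_p^T\bar z_j|\ge c\gamma^j\qquad(0\le j<p). \tag{24}$$

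*b) Positive curvature for every pair.* For $j\le i<p$, (22) gives $w_i^TAw_j=\gamma^jq^Tw_i+O(\epsilon)$. By (23), $w_i^TAw_i=O(\epsilon)$, and for $j<i$

$$(w_i-w_j)^TA(w_i-w_j)\ge\tfrac12\epsilon\gamma^{j-i}-O(\epsilon)\ge c\delta. \tag{25}$$

For $j<p$, the vector $v=w_j-(x_p^Tw_j)x_p$ satisfies, by (24),

$$v^TAv=w_j^TAw_j-\lambda_p(x_p^Tw_j)^2\ge c\gamma^{2j}-O(\epsilon)\ge c\delta. \tag{26}$$

*c) The decomposition.* Pair $x_i$ with the $i$-th pole for $1\le i<p$, let $x_p$ be single, and take $\tau=2^{-N}$. For $\theta_i\le0$, at most one factor of $\rho_i\chi'(\theta_i)$ has modulus $\tau$. The nodes contribute factors of modulus at least one, and the boundedly many remaining factors have modulus at least $\epsilon/2$. Hence $|\rho_i\chi'(\theta_i)|\ge\epsilon^C2^{-N}$, and (13) holds.

By Lemma 4.1, the vectors

$$w_0,\quad w_1/\sqrt2,\quad\dots,\quad w_{p-1}/\sqrt2,\quad x_p$$

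are within $\epsilon^2$ of Ritz vectors with negative Ritz values. Two of these $p+1$ Ritz vectors belong to the same set of the partition. The corresponding combination in (25) or (26) has a coefficient vector of norm at most $2$. The perturbation $O(\epsilon^2)$ and the final scaling affect only the constant. ∎

**Remark 4.2** The partition in Theorem 4.2 may depend on $A$ and on all errors. By (20), the lower bound differs from the guarantee of (SPLIT) by a factor $O(\log^2(1/\epsilon))$. In particular, no fixed number of sets achieves the error $\nu^{O(1)}\epsilon$ that semiorthogonality provides. ∎

### 4.4 The leftmost Ritz vector

By (5) and Lemma 2.1, $s_1^TAs_1\le\theta_1\|s_1\|^2+9\nu\epsilon$. If $\theta_1<0$, the direction $z=s_1$ therefore has negative curvature whenever $\|s_1\|^2>9\nu\epsilon/|\theta_1|$. Paige [Pai80] pointed out that Ritz vectors in a cluster need not have length near one. The next theorem shows that the sign can indeed be lost at length of order $\sqrt\epsilon$.

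**Theorem 4.3** *For all sufficiently small $\epsilon$ there is a pure $\epsilon$-decomposition satisfying (20) and*

$$\lambda_{\min}(A)\le-c,\qquad|\theta_1-\lambda_{\min}(A)|\le\epsilon,\qquad\|s_1\|\ge c\sqrt\epsilon,\qquad s_1^TAs_1\ge c\,\|s_1\|^2 .$$

**Proof:** Take $\sigma_l=N^{-1/2}$ and one pole $(-1,\bar z,\sqrt\epsilon)$. Let $A$ have the form used in Theorem 4.2, but with $q^TAq=4$. The restriction $A'$ of its quadratic form to $\bar z^\perp$ has smallest eigenvalue at least that of $\begin{pmatrix}1&\sqrt2\\ \sqrt2&4\end{pmatrix}$, which exceeds $2/5$. By interlacing, all eigenvalues of $A$ exceed $2/5$ except the smallest one, $\lambda\le-1$.

A unit eigenvector $x$ for $\lambda$ is a positive multiple of $\bar z-\sqrt\epsilon\,(A'-\lambda I)^{-1}q$, and

$$-1-\lambda=\epsilon\,q^T(A'-\lambda I)^{-1}q\in(0,\epsilon].$$

So $w=\bar z-x$ satisfies $c\sqrt\epsilon\le\|w\|\le\sqrt\epsilon$ and $x^Tw=-\|w\|^2/2$. Its curvature is therefore at least $2/5-O(\epsilon)$.

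Pair $x$ with the pole and take $\tau=2^{-N}$. Then (13) holds, and Lemma 4.1 gives $\theta_1=-1-\tau$ and $s_1=w/\sqrt2+O(\epsilon^2)$. Scaling completes the proof. ∎

## 5 Conclusion

Felkel's curvature lemma can be extended to perturbed Lanczos decompositions in two ways, and each extension has a sharp limit. With one index set, the error beyond roundoff is $\omega^2/(1-\omega^2)$ times the spread of the selected Ritz values. The direction $r$ attains this value, so the semiorthogonality threshold used in [Fel98] cannot be relaxed by any power of $\epsilon$ if roundoff accuracy is required. With $p$ index sets and no reorthogonalization, the optimal exponent of the error for unit coefficient vectors is $(2p-2)/(2p-1)$.

The lower bounds use specially chosen perturbations and do not say how often these effects occur in computation. Theorem 4.2 concerns partitions of the given Ritz vectors and does not cover methods that first recombine them. Whether several linesearches are cheaper in practice than partial reorthogonalization remains to be tested.
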